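# A HOPF THEOREM FOR VARIATIONAL INEQUALITIES WITH MAXIMAL MONOTONE AND $(S_+)$ OPERATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove a converse to the existence property of the degree of Skrypnik, Browder and Kim–Väth in separable reflexive Banach spaces. Consider a variational inequality with a maximal monotone operator and a convex-valued $(S_+)$ operator, under an interior condition which is void if there is no constraint. It stays solvable under all compact perturbations vanishing on the boundary if and only if its degree is nonzero on some component. If the $(S_+)$ operator is single-valued and an extreme point condition holds, it stays solvable under all small compact perturbations if and only if some closed-open part of its solution set has nonzero degree. This condition is automatic for operator equations in dimension at least three and for obstacle problems. Examples show that neither convexity nor the extreme point condition can be omitted.

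*2020 Mathematics Subject Classification.* Primary: 47H11; Secondary: 47H05, 47J20, 55M20.

*Key words and phrases.* Degree theory; Hopf theorem; 0-epi map; essential set; maximal monotone operator; variational inequality.

## 1. Introduction

Let $X$ be a real separable reflexive Banach space, $K\subseteq X$ closed and convex, $T\colon X\multimap X^*$ maximal monotone, and $S$ a map of class $(S_+)$. We study the problem of finding $x$ and $y\in T(x)+S(x)$ with

$$x\in K,\qquad \langle \xi-x,y\rangle\ge 0\quad\text{for all }\xi\in K. \tag{1.1}$$

A degree for this problem goes back to Skrypnik [16] and Browder [2] for $K=X$. The general case is due to Kim and Väth [12]. If the degree on $U$ is nonzero, then (1.1) has a solution in $U$. It keeps one when we add to $S$ a compact map which is small or vanishes on $\partial U$.

We ask for the converse: can solutions which the degree does not detect always be removed by such a perturbation? A positive answer means that the theory is complete, in the sense that no finer invariant can detect further solutions with this kind of robustness.

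For equations in $\mathbb R^n$ the answer is Hopf's extension theorem, and its version for small perturbations is due to O'Neill [14]. In Banach spaces, maps which retain a zero under compact perturbations vanishing on the boundary are called *0-epi* [5]. They have been characterized by the degree for compact perturbations of the identity [10] and for classes of condensing perturbations [6], [17]. For $(S_+)$ maps there is a Hopf-type homotopy classification [16], but its homotopies need not be compact perturbations. To our knowledge, the converse has not been proved for general $(S_+)$ maps even when $T=0$ and $K=X$.

There are two difficulties. An $(S_+)$ map need not be close to a compact perturbation of a model map. Moreover, the perturbation may depend only on $x$, and not on the element of $T(x)$ or on the multiplier of the constraint.

Theorem 2.1 gives the converse for perturbations vanishing on the boundary, for all convex-valued $S$ and under the interior condition (2.1). For small perturbations the second difficulty produces an actual obstruction: already a planar complementarity problem can have a stable segment of solutions of degree zero (Example 2.5). Theorem 2.2 gives the converse for single-valued $S$ under an extreme point condition which excludes this effect. That condition can always be achieved by adjoining three trivial equations (Corollary 2.4), which parallels a theorem of Govindan and Wilson on games with redundant strategies [7].

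We use Minty's parametrization of a monotone graph [13], and finite subsets of the graph in the manner of Debrunner and Flor [3]. Cancelling fixed points along arcs, and the obstruction caused by local cut points, are familiar for polyhedra; see Jiang [11].

## 2. Main results

We assume throughout that

$$\operatorname{int}K\cap D(T)\ne\emptyset\quad\text{or}\quad K\cap\operatorname{int}D(T)\neq\emptyset . \tag{2.1}$$

This is no restriction if $K=X$ or $T=0$. By [15], the sum $A:=T+N_K$ with the normal cone of $K$ is maximal monotone. Hence $C:=\overline{D(A)}$ is convex. With $F:=A+S$, problem (1.1) reads $0\in F(x)$.

For subsets of $K$, the words open, boundary and neighbourhood refer from now on to the topology of $K$. The letter $U$ denotes a bounded open subset of $K$. A continuous map is *compact* if its range is relatively compact, and *finite-dimensional* if in addition its range spans a finite-dimensional space. For such maps $\|h\|$ is the supremum norm.

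For closed bounded $M\subseteq K$, let $\mathcal S(M)$ be the class of bounded upper semicontinuous maps $S\colon M\multimap X^*$ with nonempty compact convex values such that

$$x_n\rightharpoonup x,\quad s_n\in S(x_n),\quad \limsup_{n\to\infty}\langle x_n-x,s_n\rangle\le0\quad\Longrightarrow\quad x_n\to x .$$

We write $Z(S,M)$ for the set of solutions of (1.1) in $M$. If $S\in\mathcal S(\overline U)$ and $Z(S,\partial U)=\emptyset$, let $\deg(S,U)$ be the degree $\deg_K(T,S,U)$ of [12]. Our proofs use only the following properties.

- **(D1)** If $U_1,U_2\subseteq U$ are disjoint open sets, possibly empty, whose union contains $Z(S,\overline U)$, then $\deg(S,U)=\deg(S,U_1)+\deg(S,U_2)$.
- **(D2)** The degree is constant along homotopies $(1-t)S_0+tS_1+k(t,\cdot)$ without solutions on $\partial U$, where $S_0,S_1\in\mathcal S(\overline U)$ and $k$ is compact.
- **(D3)** If $S$ is single-valued, monotone and coercive on $X$, and $U$ contains all solutions, then $\deg(S,U)=1$.

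Here coercive means that $\langle x-x_0,S(x)\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, for every $x_0$. Properties (D1) and (D2) are contained in [12, Theorem 3.19]. For (D3), apply [12, Proposition 3.14] to the approximating maps on a large ball around a point of $K\cap D(T)$.

The set $Z:=Z(S,\overline U)$ is compact by Lemma 3.1 below. If $Y$ is closed and open in $Z$, we put $\deg(S,Y):=\deg(S,V)$, where $V\subseteq U$ is any open set with $Y\subseteq V$ and $\overline V\cap Z=Y$. This applies to $Y=Z\cap\Omega$ for each component $\Omega$ of $U\cap C$.

**THEOREM 2.1 (Hopf Theorem).** *Assume (2.1), $S\in\mathcal S(\overline U)$, and $Z(S,\partial U)=\emptyset$. The following are equivalent.*

- (a) *$\deg(S,Z\cap\Omega)\ne0$ for some component $\Omega$ of $U\cap C$.*
- (b) *$Z(S+h,U)\neq\emptyset$ for every compact $h\colon\overline U\to X^*$ vanishing on $\partial U$.*
- (c) *$Z(S+h,U)\neq\emptyset$ for every finite-dimensional $h\colon\overline U\to X^*$ vanishing on $\partial U$.*

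In particular, if $U$ is convex, then $\deg(S,U)\ne0$ holds exactly when every map of $\mathcal S(\overline U)$ with the boundary values of $S$ yields a solution.

We call $Z$ *stable* if there is $\varepsilon>0$ such that $Z(S+h,U)\ne\emptyset$ for all compact $h$ with $\|h\|\le\varepsilon$.

**THEOREM 2.2 (Stability).** *In the setting of Theorem 2.1, let $S$ be single-valued, and assume:*

$$\begin{gathered}\text{for each }x\in Z\text{ there is a three-dimensional subspace }E\subseteq X^*\\ \text{such that }0\text{ is an extreme point of }F(x)\cap E.\end{gathered}\tag{2.2}$$

*Then $Z$ is stable if and only if some closed-open subset of $Z$ has nonzero degree. If there is no such subset, then for every $\varepsilon>0$ there is a finite-dimensional $h$ with $\|h\|\le\varepsilon$ which vanishes outside the $\varepsilon$-neighbourhood of $Z$ and satisfies $Z(S+h,\overline U)=\emptyset$.*

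**REMARK 2.3.** Let $T$ be single-valued on its domain. Then (2.2) holds if $K=X$ and $\dim X\ge3$.

It also holds for obstacle problems, that is, if $X=W^{1,p}_0(G)$ with $1<p<\infty$ and $K$ is invariant under addition of nonnegative functions. Indeed, for $x\in Z$ the elements of $F(x)$ are differences of nonnegative distributions, hence measures. So we can span $E$ by three functionals with disjoint supports, none of which is a measure.

**COROLLARY 2.4.** *In the setting of Theorem 2.1, let $S$ be single-valued. Some closed-open subset of $Z$ has nonzero degree if and only if $Z\times\{0\}$ is stable for the problem*
$$0\in F(x),\qquad \xi=0\qquad\bigl((x,\xi)\in U\times B\bigr),$$
*where $B$ is the open unit ball of $\mathbb R^3$.*

PROOF. The enlarged problem satisfies (2.1), and (2.2) with $E=\{0\}\times\mathbb R^3$. The function $(S,V)\mapsto\deg(S\times\mathrm{id},V\times B)$ has the properties (D1)–(D3). By Proposition 4.2 below it equals $\deg(S,V)$. Now apply Theorem 2.2. $\square$

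**EXAMPLE 2.5.** *Condition (2.2) cannot be omitted.* Let $X=\mathbb R^2$, $T=0$, $K=\{x_2\ge0\}$, $L=1+2\pi$, and $U=\{x\in K:|x_1|<L+1,\ x_2<1\}$. Let $\lambda(x)$ be the distance from $x$ to $\{1\le|x_1|\le L,\ x_2=0\}$, and put
$$S(x)=\lambda(x)\bigl(\sin\theta(x),\cos\theta(x)\bigr),\qquad\theta(x)=(|x_1|-1)^+ .$$
Then $Z=[-L,L]\times\{0\}$. Deforming first $\lambda$ to $1$ and then $\theta$ to $2\pi+1$ shows that $\deg(S,Z)=0$.

Nevertheless $Z$ is stable. Let $\|h\|<1/2$, and suppose that $S+h$ has no zero. On the rectangle $[0,L+1]\times[0,1]$ write $S+h=|S+h|(\sin\vartheta,\cos\vartheta)$ with continuous $\vartheta$. On the left, upper and right sides we have $\lambda\ge1$, so we can arrange that $|\vartheta-\theta|<\pi/6$ there. Thus $\vartheta=2\pi$ somewhere on the lower side, and this point solves (1.1).

The same example works on a half-plane $K$ in any space of dimension at least two. It satisfies (2.2) with a one-dimensional $E$. We do not know whether two-dimensional subspaces suffice in Theorem 2.2.

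**EXAMPLE 2.6.** *Theorem 2.1 fails for the maps with contractible values admitted in [12].* Let $X=\mathbb R^3$, $T=0$, $K=\mathbb R^2\times\{0\}$, and let $U$ be the unit disc of $K$. Let $S(x)$ be the arc
$$\{(|x|\cos\tau,|x|\sin\tau,\tau):0\le\tau\le2\pi\}.$$
Contract the arcs to their initial points and then deform to the constant $(1,0,0)$. This shows that the degree is zero. But $x$ is a solution for $S+h$ if and only if $|(h_1(x),h_2(x))|=|x|$. Such an $x$ exists whenever $h$ vanishes on $\partial U$.

## 3. Reduction to compact maps

We renorm $X$ so that $X$ and $X^*$ are locally uniformly convex. Let $J$ be the duality map. For a continuous increasing bijection $\varphi$ of $[0,\infty)$, the map $\Psi(w)=\varphi(\|w\|)Jw/\|w\|$ is continuous, bounded, coercive, strictly monotone and of class $(S_+)$. This has the following standard consequence (see [19, Chapter 32]), valid for any maximal monotone operator in place of $A$.

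**(R)** *For $(v,y)\in X\times X^*$ there is exactly one $(g,b)\in\operatorname{graph}A$ with $b+\Psi(g-v)=y$, and it depends continuously on $(v,y)$.*

Fix an injective bounded linear map $j\colon X\to\ell^2$, and put
$$\Lambda:=J+j^*j,\qquad \pi:=(A+\Lambda)^{-1},\qquad \alpha(z):=z-\Lambda\pi(z).$$
By (R) for $A+j^*j$, the map $(\pi,\alpha)$ is a homeomorphism of $X^*$ onto $\operatorname{graph}A$. The *fibres* $\pi^{-1}(x)=A(x)+\Lambda x$ are closed and convex. Monotonicity gives
$$|j\pi(j^*t)-j\pi(j^*t')|\le|t-t'|\qquad(t,t'\in\ell^2).\tag{3.1}$$
If $\rho\colon\overline U\to X^*$ is compact, the solutions for $\Lambda-\rho$ are the fixed points of $\pi\rho$. The *defect* of $\rho$ with respect to $S$ is
$$\operatorname{def}\rho:=\sup\{\|\alpha\rho(x)+s\|:x\in\overline U,\ s\in S(x)\}.$$

**LEMMA 3.1.** *Let $S\in\mathcal S(M)$, $x_n\in M$ and $s_n\in S(x_n)$. If $\limsup\langle x_n-v,s_n+a\rangle\le0$ for all $(v,a)$ in a dense subset of $\operatorname{graph}A$, then a subsequence of $x_n$ converges to a point of $Z(S,M)$. This applies in particular if $\operatorname{dist}(0,F(x_n))\to0$.*

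PROOF. By boundedness the hypothesis holds on the whole graph. We may assume that $x_n\rightharpoonup x$ and $s_n\rightharpoonup s$. Choose $(v,a)=(\pi z,\alpha z)$ with $z=\Lambda x-s$. Then
$$\limsup\langle x_n-x,s_n\rangle+\langle x-v,\Lambda x-\Lambda v\rangle\le0 .$$
Hence $x_n\to x$ and $s\in S(x)$. It follows that $v=x$, so $-s\in A(x)$. The last assertion follows from the monotonicity of $A$. $\square$

**LEMMA 3.2.** *If $S\in\mathcal S(M)$ and $Z(S,M)=\emptyset$, there are $m>0$ and a finite-dimensional map $v\colon K\to C$ with*
$$\langle x-v(x),y\rangle\ge m\qquad\text{for all }x\in M,\ y\in F(x).\tag{3.2}$$

PROOF. Let $(v_i,a_i)$ be a dense sequence in $\operatorname{graph}A$. By Lemma 3.1 there is $n$ with $\max_{i\le n}\langle x-v_i,s+a_i\rangle>1/n$ for all $x\in M$ and $s\in S(x)$. For fixed $x$, the minimax theorem gives convex weights $\lambda_1,\dots,\lambda_n$ with
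$$\sum_i\lambda_i\langle x-v_i,s+a_i\rangle>1/n\quad\text{for all }s\in S(x).$$
By upper semicontinuity the same weights work near $x$. A partition of unity yields continuous weights $\lambda_i(x)$ on $M$, which we extend to convex weights on $K$. Put $v(x)=\sum\lambda_i(x)v_i$ and $m=1/n$. Since $\langle x-v_i,a\rangle\ge\langle x-v_i,a_i\rangle$ for $a\in A(x)$, we obtain (3.2). $\square$

The next result reduces both theorems to the removal of fixed points of a compact map.

**PROPOSITION 3.3.** *Let $S\in\mathcal S(\overline U)$, let $W$ be open with $Z\subseteq W\subseteq\overline W\subseteq U$, and put $M=\overline U\setminus W$. Let $\delta>0$, let $\bar S\colon\overline U\to X^*$ be compact, and let $Y\subseteq D(A)$ be bounded. Suppose that for each $x\in\overline U$*
$$\|s-\bar S(x)\|\le\delta\ \text{ for all }s\in S(x),\qquad\|a^*+\bar S(x)\|\le\delta\ \text{ for some }a^*\in A(Y).$$
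*Then there is a compact $\rho_0\colon\overline U\to X^*$ with $\operatorname{def}\rho_0\le3\delta$ and the following properties.*

- (a) *The map $\pi\rho_0$ has no fixed point in $M$, and $\deg(S,V)=\deg(\Lambda-\rho_0,V)$ for every open $V\subseteq U$ with $\partial V\subseteq M$.*
- (b) *Let $\rho$ be compact and equal to $\rho_0$ outside a closed subset of $U$, and let $\pi\rho$ have no fixed point. Then for every $\kappa>\operatorname{def}\rho$ there is a finite-dimensional $h$ vanishing on $\partial U$ with $\|h\|\le\kappa$ and $Z(S+h,\overline U)=\emptyset$.*

PROOF. Take $v$ and $m$ from Lemma 3.2, and let $R>0$ bound the distances between points of $v(K)$ and of $Y$. Choose $\varphi$ with $\varphi(\min\{m/(2\delta),R\})=\delta$ and $\varphi(3R)=2\delta$. By (R), the equation
$$b(x)+\bar S(x)=\Psi\bigl(v(x)-g(x)\bigr)$$
defines a compact map $(g,b)\colon\overline U\to\operatorname{graph}A$. Put $\rho_0=b+\Lambda g$, so that $\pi\rho_0=g$ and $\alpha\rho_0=b$. We omit the argument $x$ and write $d=\|v-g\|$.

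Monotonicity with respect to $a^*\in A(Y)$ gives $\varphi(d)(d-R)\le\delta(d+R)$. Distinguishing the cases $d\le3R$ and $d>3R$, we find $\varphi(d)\le2\delta$. Hence $\operatorname{def}\rho_0\le3\delta$. Moreover,
$$\langle v-g,b+s\rangle\ge(\varphi(d)-\delta)d\ge-m/2\qquad(s\in S(x)).\tag{3.3}$$
Put $g_t=(1-t)v+tg$. For $x\in M$, $a\in A(x)$ and $s\in S(x)$, inequality (3.2) and monotonicity give
$$\langle x-g_t,a+s\rangle\ge(1-t)m+t\langle x-g,b+s\rangle .$$
Since $x-g=(x-g_t)+(1-t)(v-g)$, we obtain from (3.3) that
$$\langle x-g_t,a+s\rangle\ge t\langle x-g_t,b+s\rangle+(1-t)m/2 .\tag{3.4}$$

(a) If $x\in M$ and $g(x)=x$, then $b+s\in F(x)$, and (3.2) contradicts (3.3). The homotopy $(1-t)S+t\Lambda-t(b+\Lambda g_t)$ joins $S$ to $\Lambda-\rho_0$. A solution $x\in M$ of it satisfies
$$a+s-t(b+s)=-t(\Lambda x-\Lambda g_t).$$
Pairing with $x-g_t$ and using (3.4) gives $t=1$, so $x=g(x)$, which is impossible. Now apply (D2).

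(b) Now let $g=\pi\rho$ and $b=\alpha\rho$. Choose a closed set $N$ with $W\subseteq N\subseteq U$ outside which $\rho=\rho_0$. Choose continuous functions $t,\theta\colon\overline U\to[0,1]$ with $t=1$ on $N$, $\theta=1$ on $\{t>0\}$, and $\theta=0$ on $\partial U$. With $t=t(x)$, inequality (3.4) holds on all of $\overline U$, because for $t=1$ it is just monotonicity. Put $w(x)=x-g_{t(x)}(x)$.

Let $e_1=0,e_2,\dots$ be dense in the unit ball of $X^*$. A partition of unity gives continuous maps $\nu_n\colon X\to\operatorname{conv}\{e_1,\dots,e_n\}$ with
$$\langle w,\nu_n(w)\rangle\ge\max_{i\le n}\langle w,e_i\rangle-1/n .$$
We claim that $h_n(x):=\kappa\,\theta(x)\,\nu_n(w(x))$ is as required for some $n$.

Otherwise there are $x_n\in\overline U$ and $s_n\in S(x_n)$ with $-s_n-h_n(x_n)\in A(x_n)$. Denoting values at $x_n$ by the index $n$, we get from (3.4)
$$t_n\langle w_n,b_n+s_n\rangle+(1-t_n)m/2+\kappa\theta_n\langle w_n,\nu_n(w_n)\rangle\le0 .\tag{3.5}$$
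For large $n$ this excludes $t_n=0$, so $\theta_n=1$. Passing to a subsequence, we may assume that $x_n\rightharpoonup x$, that $t_n\to t$, that $b_n$ and $x_n-w_n$ converge in norm, and that $\langle x_n-x,s_n\rangle\to\ell$. By $(S_+)$ we have $\ell\ge0$, with equality only if $x_n\to x$. If $w$ is the weak limit of $w_n$, then
$$\liminf\langle w_n,b_n+s_n\rangle\ge\ell-(\operatorname{def}\rho)\|w\|,\qquad\liminf\langle w_n,\nu_n(w_n)\rangle\ge\|w\| .$$
Thus (3.5) yields
$$t\ell+(1-t)m/2+(\kappa-\operatorname{def}\rho)\|w\|\le0 .$$
Hence $t=1$, $\ell=0$ and $w=0$. It follows that $x_n\to x$ and $x=g(x)$, a contradiction. $\square$

## 4. Normal forms and the Hopf theorem

Let $x_0$ be a fixed point of $\pi\rho$, and let $z_0=\rho(x_0)$. We call $x_0$ a *sink* if $\rho$ is constant near $x_0$. We call it a *saddle* if there are $e\in X^*$ and a continuous affine function $u\colon X\to\mathbb R$ with
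$$\rho(x)=z_0+u(x)e\ \text{ near }x_0,\qquad u(\pi(z_0+se))=2s+o(s)\ \text{ as }s\to0.\tag{4.1}$$

**LEMMA 4.1.** *Let $\rho_0\colon\overline U\to X^*$ be compact, and let the open set $W\subseteq U$ contain all fixed points of $\pi\rho_0$. Then there is a compact $\rho$, arbitrarily close to $\rho_0$ and equal to it outside $W$, such that $\pi\rho$ has only finitely many fixed points, all of them sinks or saddles.*

PROOF. Small compact perturbations of $\rho_0$ have their fixed points near the compact set of fixed points of $\pi\rho_0$. Using a cut-off function which equals $1$ near this set, we may therefore ignore the condition outside $W$.

Since $j^*$ has dense range, we approximate $\rho_0$ by $j^*\tau$, where $\tau$ takes its values in a compact subset of an open ball $B\subseteq\mathbb R^m\subseteq\ell^2$. The set $Q=\pi(j^*\overline B)\cap\overline U$ is compact. By the Stone–Weierstrass theorem and another cut-off, we may assume that
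$$\tau(x)=q(\ell x)+c\quad\text{near }Q .$$
Here $\ell\colon X\to\mathbb R^n$ consists of finitely many coordinates of $j$, the map $q$ is polynomial, and $c\in\mathbb R^m$ is a small vector at our disposal.

By (3.1), $\eta:=\ell\pi j^*\colon\mathbb R^m\to\mathbb R^n$ is Lipschitz. Every fixed point has the form $x=\pi j^*t$, where $t\in B$ solves $t-q(\eta(t))=c$. By Rademacher's theorem and the area formula [4], we can choose $c$ such that at every solution $t$ the map $\eta$ is differentiable and $I-(q\circ\eta)'(t)$ is invertible. These solutions are isolated, so there are finitely many fixed points.

Let $x_0=\pi j^*t_0$ be one of them, with $t_0=\tau(x_0)$. Put $D=\eta'(t_0)$ and $\xi=\ell(x-x_0)$. Near $x_0$ we have
$$\tau(x)=t_0+L_1\xi+\omega(\xi),\qquad\omega(\xi)=o(|\xi|),\qquad\det(I-L_1D)\neq0 .$$
With $V=\operatorname{ran}D$ we have $\det(I-LD)=\det(I_V-DL|_V)$, and $L\mapsto DL|_V$ maps onto $\operatorname{End}V$. So the matrices $L$ for which this determinant has a given sign form a path connected set. Hence there is a path $L_\sigma$, $0\le\sigma\le1$, with $\det(I-L_\sigma D)\ne0$, such that either $L_0=0$ or $L_0\xi=(a'\cdot\xi)a$ with $a'\cdot Da=2$.

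In a small ball around $x_0$, replace $\tau(x)$ by
$$t_0+L_{\sigma(x)}\xi+\sigma(x)\omega(\xi),$$
where $\sigma$ is continuous, vanishes near $x_0$, and equals $1$ near the boundary of the ball. If $x$ is a fixed point in this ball and $t$ is the new value at $x$, then $t$ is close to $t_0$ and $\xi=\eta(t)-\eta(t_0)$. Thus $(I-L_\sigma D)(t-t_0)=o(|t-t_0|)$, uniformly in $\sigma$. For a sufficiently small ball this forces $t=t_0$. So $x_0$ remains the only fixed point there, and it is now a sink or a saddle. $\square$

Let $\operatorname{ind}$ denote the fixed point index of compact maps in $K$ [8]. The last assertion of the next proposition is known for the Browder degree [1].

**PROPOSITION 4.2.** *Sinks have degree $1$ and saddles have degree $-1$. If $\rho$ is compact and $\pi\rho$ has no fixed point on $\partial U$, then $\deg(\Lambda-\rho,U)=\operatorname{ind}(\pi\rho,U)$. Moreover, (D1)–(D3) determine the degree uniquely.*

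PROOF. For sinks use (D3). For a saddle, let $V$ be a small ball around $x_0$, and consider $\rho_c=z_0+(u^++c)e$ for small $|c|$. A fixed point $x\in\overline V$ of $\pi\rho_c$ gives a number $s=u(x)^++c$ with $|u(x)-2s|\le|s|/2$. For $c=0$ this forces $x=x_0$, and for $c>0$ it is impossible. Hence the degree on $V$ is zero for all small $|c|$.

For $c<0$ there is no fixed point with $u=0$. On $V\cap\{u<0\}$ the map $\rho_c$ is constant and contributes $1$. On $V\cap\{u>0\}$ it equals $\rho+ce$, and $\pi(\rho+ce)$ has no fixed point in $\overline V\cap\{u\le0\}$. By (D1) and (D2), the saddle has degree $-1$.

The same argument applies to the index, so Lemma 4.1 gives the asserted equality. Proposition 3.3(a), with $\bar S=0$, a singleton $Y$ and large $\delta$, then expresses every degree as an index. $\square$

We recall Hopf's extension theorem [9, Chapter 5]. Let $G\subseteq\mathbb R^d$, $d\ge1$, be open and connected, and let $f\colon G\to\mathbb R^d$ be continuous with compact zero set and Brouwer degree zero. Then $f$ agrees outside a compact subset of $G$ with a continuous map without zeros.

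**PROOF OF THEOREM 2.1.** Assume (a), and let $h$ be as in (b). By Lemma 3.1, the solutions for $S+th$, $0\le t\le1$, form a compact subset of $U\cap C$. Its part in $\Omega$ is closed and open in it. Applying (D2) and (D1) on an isolating neighbourhood of this part gives (b). Clearly (b) implies (c).

Now suppose that (a) fails. We may assume that $Z\ne\emptyset$. Let $\Omega_i$ be the finitely many components which meet $Z$. Let $W_i$ be the $r$-neighbourhood of $Z\cap\Omega_i$, with $r$ so small that the sets $\overline W_i$ are disjoint and contained in $U$. Then $W_i\cap C\subseteq\Omega_i$.

Apply Proposition 3.3 to $W=\bigcup W_i$, with $\bar S=0$, a singleton $Y$ and large $\delta$. Then apply Lemma 4.1. We obtain $\rho$ such that $g=\pi\rho$ has finitely many fixed points, with total index zero in each $\Omega_i$.

Join the fixed points in $\Omega_i$ by a connected finite union of segments $\Sigma_i\subseteq\Omega_i$. Let $V_i$ be the $r'$-neighbourhood of $\Sigma_i$, with $r'$ so small that the sets $\overline V_i$ are disjoint and contained in $U$. A Schauder approximation and a cut-off give a compact map $g_1\colon\overline U\to C$ and a polytope $P\subseteq C$ containing all $\Sigma_i$ such that:

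- $g_1=g$ outside a closed subset of $U$;
- $g_1$ maps each $\overline V_i$ into the relative interior $\operatorname{ri}P$;
- all fixed points of $g_1$ lie in $\bigcup V_i$, and $\operatorname{ind}(g_1,V_i)=0$.

The set $G_i=V_i\cap\operatorname{ri}P$ is open in the affine hull of $P$. It is connected, being the union of the traces on $\operatorname{ri}P$ of the $r'$-balls with centres in $\Sigma_i$. The Brouwer degree of $\mathrm{id}-g_1$ on $G_i$ is zero; in particular $\dim P\ge1$. Hopf's theorem gives a map $f$ without zeros which equals $\mathrm{id}-g_1$ outside a compact set $Q_i\subseteq G_i$.

Choose a continuous $\lambda\colon G_i\to(0,1]$ which is small on $Q_i$ and equals $1$ outside a larger compact subset of $G_i$. Then $\mathrm{id}-\lambda f$ maps $G_i$ into $P$. Define $g_2$ as this map on $G_i$, and as $g_1$ on the rest of $(P\cap\overline V_i)\cup\partial V_i$. Extend it to a map $\overline V_i\to P$, and put $g_2=g_1$ elsewhere. Then $g_2\colon\overline U\to C$ is compact and has no fixed point. In particular $\inf\|x-g_2(x)\|>0$.

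Finally, use (R) to define a compact map $\rho'$ by
$$\alpha\rho'(x)+\mu J\bigl(\pi\rho'(x)-g_2(x)\bigr)=\alpha\rho(x).$$
We have $\rho'=\rho$ wherever $g_2=g$. For $(x^*,a^*)\in\operatorname{graph}A$, put $d=\|\pi\rho'(x)-g_2(x)\|$ and $d^*=\|x^*-g_2(x)\|$. Monotonicity gives
$$d^2\le dd^*+\mu^{-1}\|\alpha\rho(x)-a^*\|(d+d^*).$$
The range of $g_2$ is relatively compact in $\overline{D(A)}$, so $\pi\rho'\to g_2$ uniformly as $\mu\to\infty$. For large $\mu$ the map $\pi\rho'$ therefore has no fixed point. Proposition 3.3(b) shows that (c) fails. $\square$

## 5. Cancellation by small perturbations

In this section $S$ is single-valued and (2.2) holds. We must now remove fixed points while keeping the defect small. Let $B_\delta$ be the open $\delta$-ball around $0$ in $X^*$, and let $Z_\delta$ be the $\delta$-neighbourhood of $Z$ in $U$. For open $V\subseteq U$ put
$$O(\delta,V):=\{z\in X^*:\pi z\in V,\ \|\alpha z+S\pi z\|<\delta\}.$$
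This set is open in $X^*$, and its intersection with each fibre is convex.

For $\mu>0$, (R) defines a continuous map $(x,y)\mapsto z=\Theta_\mu(x,y)$ by
$$\alpha z+Sx+\mu J(\pi z-x)=y.\tag{5.1}$$
We have $\pi z=x$ if and only if $y\in F(x)$. Monotonicity gives
$$\mu\|\pi z-x\|\le\operatorname{dist}(y,F(x)),\qquad\|\alpha z+Sx\|\le\|y\|+\operatorname{dist}(y,F(x)).\tag{5.2}$$

**LEMMA 5.1.** *For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ with the following properties.*

- (a) *For $x\in Z_\delta$, any two points of $B_\delta\setminus F(x)$ are joined by a path in $B_\varepsilon\setminus F(x)$. Every loop in $B_\delta\setminus F(x)$ is contractible in $B_\varepsilon\setminus F(x)$.*
- (b) *Let $I\subseteq Z_\delta$ be an arc, and let $y_0,y_1\colon I\to B_\delta$ be continuous, agree at the ends of $I$, and satisfy $y_0(x),y_1(x)\notin F(x)$. Then they are joined by a homotopy $y_t$, fixed at the ends of $I$, with $y_t(x)\in B_\varepsilon\setminus F(x)$.*

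PROOF. (a) By compactness it suffices to consider $x$ near a fixed $x_0\in Z$. Give the space $E$ from (2.2) a Euclidean structure whose closed unit ball $\mathbb B$ lies in $B_{\varepsilon/2}$. Since $0$ is an extreme point, it is not in the convex hull of $F(x_0)\cap\partial\mathbb B$. Thus some closed hemisphere $H\subseteq\partial\mathbb B$ misses $F(x_0)$. The graph of $F$ is closed, so there is $\delta<\varepsilon/2$ with
$$(B_\delta+H)\cap F(x)=\emptyset\quad\text{for }\|x-x_0\|<\delta .$$
For $y\in B_\delta\setminus F(x)$, let $H(y)$ be the set of all $e\in H$ for which the segment $[y,y+e]$ misses $F(x)$. This means that the ray through $e$ misses the compact convex set $Q=(F(x)-y)\cap\mathbb B$, which does not contain $0$.

By separation, $H(y)$ is the union of the sets $H\cap\{f\ge0\}$, taken over the linear functionals $f$ on $E$ which are negative on $Q$. Each of these sets is path connected and contains a closed half of the boundary circle of $H$. Any two of them therefore meet. Hence $H(y)$ is nonempty and path connected.

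In particular, $y$ can be joined to the path connected set $B_\delta+H$, which gives the first assertion. Now let $y(\cdot)$ be a loop. The condition $e\in H(y)$ is open in $(y,e)$. We can thus subdivide the loop and choose a constant $e$ on each piece. At the division points we pause and join the adjacent choices within $H(y)$. After this reparametrization we have a loop $e(s)\in H(y(s))$. The homotopy $y(s)+te(s)$ moves the loop into $B_\delta+H$, where it contracts because $B_\delta\times H$ is contractible.

(b) Let $\varepsilon_1$ be the number given by (a) for $\varepsilon$, and let $\delta$ be the number given by (a) for $\varepsilon_1$. For $x\in I$ choose a path $c$ from $y_0(x)$ to $y_1(x)$ in $B_{\varepsilon_1}\setminus F(x)$. Since the graph of $F$ is closed,
$$c(t)+(1-t)\bigl(y_0(x')-y_0(x)\bigr)+t\bigl(y_1(x')-y_1(x)\bigr)$$
is a corresponding path for all $x'\in I$ near $x$. So $I$ splits into finitely many subarcs, each of which carries a homotopy with values in $B_{\varepsilon_1}$.

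At a division point $x$ we obtain two paths with the same ends. By (a) they are homotopic with fixed ends in $B_\varepsilon\setminus F(x)$. The displayed formula extends this homotopy of paths to nearby $x'$, so we can insert it over a short subarc to join the two pieces. At the ends of $I$ we do the same with the constant path. $\square$

**LEMMA 5.2.** *For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that the following holds for all open $V\subseteq Z_\delta$ and all finite sets $\Sigma$. If two points of $O(\delta,V\setminus\Sigma)$ are joined by a path in $O(\delta,V)$, then they are joined by a path in $O(\varepsilon,V\setminus\Sigma)$.*

PROOF. Take $\delta$ from Lemma 5.1 for $\varepsilon/4$. Suppose that the path meets the fibre over $x\in\Sigma$. Choose $\mu$ so large that the ball of radius $\varepsilon/\mu$ around $x$ in $K$ lies in $V$, contains no other point of $\Sigma$, and satisfies $\|Sx'-Sx\|<\varepsilon/4$ at all its points $x'$.

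Take points $z_0$ and $z_1$ of the path just before its first and just after its last visit to the fibre. By (5.1) we have $z_k=\Theta_\mu(x,y_k)$ with $y_k\in B_\delta\setminus F(x)$. Join $y_0$ to $y_1$ in $B_{\varepsilon/4}\setminus F(x)$, and apply $\Theta_\mu(x,\cdot)$. Since $\operatorname{dist}(0,F(x))<\delta$, the estimates (5.2) show that the resulting detour lies in $O(\varepsilon,V\setminus\Sigma)$. Treat the other points of $\Sigma$ in turn. They are met only by the unchanged parts of the path. $\square$

We call a path $\gamma$ in $X^*$ *simple* if the preimages of points under $\pi\gamma$ are intervals. The image of $\pi\gamma$ is then an arc or a point. Segments are simple, because the fibres are convex.

Every polygon in $O(\delta,V)$ can be replaced by a simple polygon in $O(\delta,V)$ with the same ends, without enlarging its image under $\pi$. To see this, follow the first segment until its image first meets the image of the remaining polygon. Pass to that polygon by a segment within the fibre, and use induction on the number of segments.

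**LEMMA 5.3.** *For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ with the following property. Let $V\subseteq Z_\delta$ be open, and let $\rho\colon V\to X^*$ be compact with $\|\alpha\rho(x)+Sx\|<\delta$ on $V$. Suppose that the only fixed points of $\pi\rho$ are a sink $p$ and a saddle $q$, and that $\rho(p)$ and $\rho(q)$ are joined by a path in $O(\delta,V)$. Then $\rho$ can be changed on a closed set contained in $V$ to a compact map $\rho'$ such that $\pi\rho'$ has no fixed point and $\|\alpha\rho'(x)+Sx\|<\varepsilon$ on $V$.*

PROOF. Take $\delta_1$ from Lemma 5.1 for $\varepsilon/3$, and $\delta$ from Lemma 5.2 for $\delta_1$.

*Step 1: an arc through both points.* Write $\rho$ near $q$ as in (4.1). Let $\beta(s)=z_0+se$ for $|s|\le\sigma$, with $\sigma$ so small that $\beta$ lies in $O(\delta,V)$, that $\pi\beta$ misses $p$, and that $\pi\beta(s)=q$ only for $s=0$. By Lemma 5.2 there is a polygon from $\rho(p)$ to $\beta(-\sigma)$ in the open set $O(\delta_1,V\setminus\{q\})$.

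Stop this polygon when its image under $\pi$ first meets that of $\beta$, say at $\pi\beta(s_0)$, and make it simple. We have $s_0\ne0$. After replacing $(u,e)$ by $(-u,-e)$ if necessary, we have $s_0<0$. Continue within the fibre to $\beta(s_0)$, and then along $\beta$ to $\beta(\sigma)$.

This gives a simple path $\gamma\colon[0,1]\to O(\delta_1,V)$. We order the arc $I=\pi\gamma([0,1])$ starting from $p$. Near $p$ we have $\rho=\gamma(0)$. Near $q$ we have $\rho=\gamma\circ u_0$, where the continuous function $u_0$ is $u$ expressed in the parameter of $\gamma$.

For $x\in I$, let $G(x)$ be the component of $\{s:\|\alpha\gamma(s)+Sx\|<\delta_1\}$ which contains the interval $(\pi\gamma)^{-1}(x)$. Let $G^-(x)$ and $G^+(x)$ be its parts to the left and to the right of that interval. These three interval-valued maps have open graphs in $I\times[0,1]$. The set $G^-(x)$ is nonempty except at the first point of $I$, and $G^+(x)$ is nonempty except at the last. By (4.1), $u_0(x)\in G^-(x)$ just before $q$, and $u_0(x)\in G^+(x)$ just after $q$.

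Fix $q'$ just after $q$, and put $I_0=[p,q']$. Partitions of unity and Tietze's theorem give continuous functions $u_1,u_2\colon V\to[0,1]$ such that:

- $u_1=0$ near $p$, $u_1=u_0$ near $[q,q']$, and $u_1(x)\in G^-(x)$ for $x$ strictly between $p$ and $q$;
- $u_2(x)\in G^+(x)$ for $x\in I_0$, and $u_2=u_1$ on $I\setminus I_0$.

*Step 2: a homotopy on the arc.* Choose a closed subarc $I_1$ strictly between $p$ and $q$ such that $\rho=\gamma u_1$ on $I_0\setminus I_1$. For small $\mu$, equation (5.1) represents $\rho(x)$ and $\gamma u_1(x)$ on $I_1$ as $\Theta_\mu(x,y_0(x))$ and $\Theta_\mu(x,y_1(x))$, with $y_k(x)\in B_{\delta_1}\setminus F(x)$.

Let $y_t$ be the homotopy from Lemma 5.1(b), and put $z_t(x)=\Theta_\mu(x,y_t(x))$. Then $\pi z_t(x)\ne x$, and (5.2) gives
$$\|\alpha z_t(x)+Sx\|<2\varepsilon/3+\delta_1<\varepsilon .$$

*Step 3: extension.* Let $N$ be a closed neighbourhood of $\{p\}\cup[q,q']$, disjoint from $I_1$, on which $\rho=\gamma u_1$. Put $z_t=\rho$ on $N\cup(I_0\setminus I_1)$, and put $z_0=\rho$ and $z_1=\gamma u_1$ on $V$. By Dugundji's theorem [8] this extends to a compact homotopy on $V$.

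By compactness, $I_0$ has a neighbourhood on which $\|\alpha z_t(x)+Sx\|<\varepsilon$, and on which $\pi z_t(x)=x$ only for $x\in\{p,q\}$. Let $\chi$ be a cut-off function supported there and equal to $1$ near $I_0$. Then $\rho_1(x):=z_{\chi(x)}(x)$ has the same fixed points under $\pi$ as $\rho$, and $\rho_1=\gamma u_1$ on a neighbourhood $V'$ of $I_0$.

*Step 4: cancellation.* On $V'$, replace $\rho_1$ by
$$\rho'=\gamma\bigl(u_1+\chi'(u_2-u_1)\bigr),$$
where $\chi'=1$ on $I_0$ and $\chi'$ is supported in a small neighbourhood of $I_0$. For $x\in I_0$ the interval between $u_1(x)$ and $u_2(x)$ lies in $G(x)$. So the required estimate holds if the support is small enough.

Every fixed point of $\pi\rho'$ in $V'$ must lie on $I$. There is none on $I_0$, because $u_2(x)\in G^+(x)$. There is none on $I\setminus I_0$, because $\rho'=\rho_1$ there. $\square$

Lemma 5.3 increases the defect, so we cannot apply it repeatedly at the same place. We obtain disjoint places from the topological form of Menger's theorem [18]:

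*Let $P$ and $Q$ be disjoint closed subsets of a compact locally connected metric space. If every set of fewer than $n$ points is avoided by some path from $P$ to $Q$, then there are $n$ pairwise disjoint arcs from $P$ to $Q$.*

**PROOF OF THEOREM 2.2.** Suppose that a closed-open subset of $Z$ has nonzero degree, and let $V$ isolate it. By Lemma 3.1, $\operatorname{dist}(0,F(\partial V))>0$. Hence (D2) and (D1) show that $Z$ is stable.

Now let all closed-open subsets of $Z\neq\emptyset$ have degree zero, and fix $\varepsilon>0$. Take $\delta_0$ from Lemma 5.3 for $\varepsilon/2$, take $\delta_1$ from Lemma 5.2 for $\delta_0$, and put $\delta=\delta_1/13$.

Let $\bar S$ be a compact extension of $S|_Z$. Choose $r\in(0,\delta)$ so small that the closed $r$-neighbourhood of $Z$ lies in $U$, and
$$\|Sx-Sx^*\|\le\delta/2,\qquad\|\bar Sx-Sx^*\|\le\delta/2\qquad\text{whenever }x^*\in Z,\ \|x-x^*\|\le r .$$
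We replace $U$ by the $r$-neighbourhood of $Z$. The perturbation which we construct will be extended by zero.

Let $W$ be the $r/20$-neighbourhood of $Z$. Proposition 3.3 applies with $Y=Z$. After Lemma 4.1 we have a compact $\rho$ with $\operatorname{def}\rho\le4\delta$ such that all fixed points of $\pi\rho$ are sinks or saddles in $W$. By the hypothesis and Propositions 3.3(a) and 4.2, each component of $W$ contains equally many sinks and saddles.

*Joining the fixed points.* Let $x^*\in Z$, and let $z'$ and $x'=\pi z'$ satisfy $\|x'-x^*\|<r/10$ and $\|\alpha z'+Sx'\|\le4\delta$. We claim that $z'$ is joined to $\Lambda x^*-Sx^*$ in $O(\delta_1,U)$.

If $x'=x^*$, use a segment. Otherwise put $\mu=\delta/\|x'-x^*\|$. Then $z'=\Theta_\mu(x^*,y)$ with $\|y\|<6\delta$. By (5.2), the path $z=\Theta_\mu(x^*,ty)$, $0\le t\le1$, satisfies $\|\pi z-x^*\|<r$ and $\|\alpha z+Sx^*\|<12\delta$. This proves the claim.

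Points of $Z$ in the same component of $W$ are linked by chains in $Z$ with steps shorter than $r/10$. So the claim shows that $\rho(p)$ and $\rho(q)$ are joined in $O(\delta_1,U)$ whenever $p$ and $q$ are fixed points in the same component of $W$. Let $P$ and $Q$ be the sets of sinks and saddles. We can thus arrange them in $n=|P|=|Q|$ pairs, each joined in this way. We may assume that $n\ge1$.

*Separating the paths.* A set $\Sigma$ of fewer than $n$ points misses one of the pairs. By Lemma 5.2, some path in $O(\delta_0,U\setminus\Sigma)$ joins $\rho(P)$ to $\rho(Q)$.

The image of this path under $\pi$ is compact, hence weakly closed. So the same path works for all $(n-1)$-tuples weakly close to $\Sigma$. By weak compactness of a closed ball containing $U$, finitely many paths suffice for all $\Sigma$. Let $\Gamma\subseteq O(\delta_0,U)$ be their union.

The set $\pi(\Gamma)$ is a finite union of continuous images of an interval, so it is compact and locally connected. By Menger's theorem it contains $n$ pairwise disjoint arcs $I_k$ from $P$ to $Q$. Choose pairwise disjoint open neighbourhoods $V_k\subseteq U$ of these arcs. Each $V_k$ contains exactly one sink $p_k$ and one saddle $q_k$.

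For $x\in I_k$, the set $\pi^{-1}(x)\cap O(\delta_0,V_k)$ is convex and meets $\Gamma$. It therefore lies in one component of the open set $O(\delta_0,V_k)$. Since $\Gamma$ is compact, this component is locally constant in $x$, hence constant on $I_k$. Thus $\rho(p_k)$ and $\rho(q_k)$ are joined by a path in $O(\delta_0,V_k)$.

*Conclusion.* Apply Lemma 5.3 in each $V_k$. We obtain a compact map $\rho'$ with $\operatorname{def}\rho'\le\varepsilon/2$ which agrees with the map $\rho_0$ of Proposition 3.3 outside a closed subset of $U$, and for which $\pi\rho'$ has no fixed point. Proposition 3.3(b) with $\kappa=\varepsilon$ gives the required perturbation. $\square$
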